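# EMERGENCE OF ALIGNMENT AND LOCAL ELASTICITY FROM A SINGLE NEURON

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Alignment and Local Elasticity describe how training reshapes the features of an unseen class. The main theorem of *Emergence of Alignment and Local Elasticity in Two-Layer Neural Networks* expresses both scores through the train-unseen similarity, for a polynomial model of the features after one gradient step. We prove its two formulas in full generality by examining one neuron. The proof uses only independence and the binomial theorem, and it never expands the initialized feature. The same computation settles the accompanying claim that the scores grow with similarity. That claim is false without qualification, so we give counterexamples and prove a corrected version. As a supplement, we compute both scores for the trained network itself under additional hypotheses.

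## 1 INTRODUCTION

Learned features are routinely applied to classes that were absent from training. Two questions arise for such a class: how far do its features move (He & Su, 2019), and how well do they agree with each other afterwards (Wang & Isola, 2020)?

The paper named in the abstract, cited below as [ALE], treats both questions for a two-layer classifier after one gradient step. Its main result consists of its Theorems 4.2 and 4.3, summarized informally as its Theorem 1.3. These theorems concern an explicit feature model $F_l$, the sum of the initialized feature $F_0$ and a polynomial correction.

Most of the original proof is spent on $F_0$. It expands the activation in an infinite Hermite series, evaluates non-centered Hermite moments starting from Isserlis' theorem, and diagonalizes the covariance. This leads to an eightfold sum of spherical moments.

All of this can be omitted. In each neuron, $F_0$ depends on the first-layer weight, while the correction depends on the independent second-layer weights. Hence $F_0$ enters the scores through just two numbers. Neither involves the training data, and neither needs to be evaluated.

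### 1.1 RELATED WORKS

**Conjugate Kernel** Ba et al. (2022) established the rank-one structure of the first gradient. The model $F_l$ originates with Moniri et al. (2024). Young et al. (2026) show that such ordinary-power expansions can fail to approximate the trained features, because the step also shifts the preactivation variance. We therefore keep the model and the network separate. Our supplement treats the gradient as a function of a single neuron, as in Damian et al. (2022), and retains its non-rank-one part, as in Cui et al. (2024).

**Alignment Structure** The closest work after [ALE] is Yoo et al. (2025). For identity covariance and constant step size, they express a Cohesion score as a polynomial in the similarity. Their feature model also expands $F_0$ in Hermite polynomials. Cohesion is the expected squared norm of the mean feature, which equals the Alignment score below.

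**Local Elasticity** The concept is due to He & Su (2019). Its connection with train-unseen similarity comes from [ALE] and is treated again by Yoo (2026, Chapter 5). The three-term split of the Alignment score and the binomial evaluation of Gaussian moments already appear in [ALE, Appendices I and J]. Our contribution is to remove the remaining machinery, derive both formulas from one pair of scalar variables, and decide the growth claim.

### 1.2 OVERVIEW

Let $\theta$ be the random initialization, and let $x,x'$ be independent samples of an unseen class. Let $\Phi$ be a feature map depending on $\theta$.

**Definition 1.1** (Alignment score)**.** $\mathcal A(\Phi)=\mathbb E_{x,x',\theta}[\Phi(x)^\top\Phi(x')]$.

**Definition 1.2** (Elasticity score)**.** $\mathcal E(\Phi)=\mathbb E_{x,\theta}\|\Phi(x)-F_0(x)\|^2$.

**Theorem 1.3** (Informal version of Theorems 4.2–4.4)**.** *For a class $\mathcal N(\mu,\Sigma)$, both scores of $F_l$ depend on the training data only through $|\beta^\top\mu|$ and $\beta^\top\Sigma\beta$, where $\beta$ is the data-label covariance. The dependence is polynomial. For bounded $\mu,\Sigma$ in the proportional regime, Elasticity increases with both quantities. Whether Alignment increases is decided by explicit signs.*

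The whole proof is in Appendix B. Section 5 and Appendix C examine the scope of the theorem and are not needed to prove it.

## 2 PROBLEM STATEMENTS

**Notations** We write $\|\cdot\|$ for the Euclidean or operator norm, $\odot$ for the entrywise product, and $u^{\circ k}$ for the entrywise power. The variables $g,z$ are standard Gaussian, and $w$ is uniform on $\mathbb S^{d-1}$. They are independent of each other and of $x,x'$. Recall that $\mathbb Ez^k$ is $0$ for odd $k$ and $(k-1)!!$ for even $k$, where $(-1)!!=1$.

### 2.1 PROBLEM SETTINGS

The setting is that of [ALE].

**Proportional Regime** Asymptotic statements refer to sample size $n$, dimension $d$ and width $N$ tending to infinity, with $n/d$ and $N/d$ tending to positive constants.

**Training and Evaluation Data** The matrix $X\in\mathbb R^{n\times d}$ has rows $x_j$ from two balanced Sub-Gaussian classes, with labels $y\in\{\pm1\}^n$. All scores are conditional on $(X,y)$. The unseen samples $x,x'\sim\mathcal N(\mu,\Sigma)$ are independent of $\theta$. Put
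$$\beta=\frac{X^\top y}{n\sqrt N},\qquad m=\beta^\top\mu,\qquad v=\beta^\top\Sigma\beta .$$
The **train-unseen similarity** is $|m|$.

**Network Structure** The columns $w_1,\dots,w_N$ of $W_0$ are uniform on $\mathbb S^{d-1}$, and the heads are $a_1,a_2\sim\mathcal N(0,I_N/N)$. All are independent. Write $\alpha=a_1-a_2$ and $F_0(x)=\sigma(W_0^\top x)$.

**Assumption 2.1** (Activation Function)**.** *The functions $\sigma,\sigma',\sigma''$ are bounded. The coefficients $c_k=\mathbb E[\sigma(z)H_k(z)]/k!$, where $H_k$ is the probabilist's Hermite polynomial, satisfy $c_0=0$ and $c_1\ne0$.*

[ALE] also assumes polynomial decay of $c_k^2k!$. We do not need this, and all our examples satisfy it.

**Assumption 2.2** (Learning Rate)**.** *For a fixed integer $l\ge1$, the step size is $\eta=\Theta(n^\zeta)$ with $\frac{l-1}{2l}<\zeta<\frac{l}{2l+2}$.*

**Feature Model** The main theorem is a statement about
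$$F_l(x)=F_0(x)+\sum_{k=1}^l c_1^kc_k\eta^k(\beta^\top x)^k\alpha^{\circ k}.\tag{1}$$

## 3 ANALYSIS OF FEATURE THROUGH A SINGLE NEURON

We encode the correction in (1) by one polynomial and two scalar variables:
$$p(t)=\sum_{k=1}^lc_kt^k,\qquad \varepsilon=c_1\eta\sqrt{2/N},\qquad Y=\varepsilon g\,\beta^\top x,\qquad Y'=\varepsilon g\,\beta^\top x'.$$
For the initialized feature, put $h(w)=\mathbb E_x\sigma(w^\top x)$ and $\bar h=\mathbb Eh(w)$.

**Lemma 3.1** (One-Neuron Form of the Scores)**.**
$$\mathcal A(F_l)=N\,\mathbb E[h(w)^2]+2N\bar h\,\mathbb E[p(Y)]+N\,\mathbb E[p(Y)p(Y')],\qquad \mathcal E(F_l)=N\,\mathbb E[p(Y)^2].\tag{2}$$
*The moment $\mathbb E[Y^jY'^k]$ vanishes when $j+k$ is odd. Otherwise it is a homogeneous polynomial of degree $(j+k)/2$ in $(\varepsilon^2m^2,\varepsilon^2v)$, with nonnegative coefficients depending only on $j,k$.*

The proof is in Appendix B.

## 4 EMERGENCE OF ALIGNMENT AND LOCAL ELASTICITY

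Theorems 4.2 and 4.3 carry the same numbers as in [ALE]. Their growth assertions are treated together in Theorem 4.4.

**Condition 4.1.** *Let $F_l$ be given by (1), under Assumption 2.1. The dimensions, the degree $l$, the step size $\eta>0$, the vectors $\beta,\mu$ and the covariance $\Sigma\succeq0$ are arbitrary.*

**Theorem 4.2** (Alignment)**.** *Under Condition 4.1, with $\mathcal T_k=c_1^kc_k\eta^k\,\mathbb E(\beta^\top x)^k$,*
$$\mathcal A(F_l)=\mathbb E_\theta\|\mathbb E_xF_0(x)\|^2+2\Big\langle\mathbb E_{x,\theta}F_0(x),\sum_{k=1}^l\mathcal T_k\,\mathbb E\alpha^{\circ k}\Big\rangle+\sum_{j,k=1}^l\mathcal T_j\mathcal T_k\,\mathbb E\langle\alpha^{\circ j},\alpha^{\circ k}\rangle.\tag{3}$$
*The data enter the first term only through $(\mu,\Sigma)$, the second only through $(\mu,\Sigma,|m|,v)$, and the third only through $(|m|,v)$.*

**Theorem 4.3** (Local Elasticity)**.** *Under Condition 4.1,*
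$$\mathcal E(F_l)=\sum_{\substack{1\le j,k\le l\\ j+k\text{ even}}}\ \sum_{\substack{0\le i\le j+k\\ i\text{ even}}}\kappa_{jki}\,|m|^{j+k-i}v^{i/2},\tag{4}$$
*where $\kappa_{jki}=Nc_jc_k\varepsilon^{j+k}(j+k-1)!!\binom{j+k}{i}(i-1)!!$ does not depend on the data.*

To discuss growth, we regard the scores in (2) as polynomials in $(m^2,v)$, with $\bar h$ and $\mathbb E[h(w)^2]$ held fixed. These two numbers are unchanged when $\beta$ varies or the unseen class is rotated. Put
$$\rho=\varepsilon^2(m^2+v),\qquad \gamma=\bar h\,p''(0).$$

**Theorem 4.4** (Growth)**.** *Assume Condition 4.1, and let $\nabla=(\partial_{m^2},\partial_v)$.*

*(i) For $\rho\le1$, with implied constants depending only on $\sigma$ and $l$,*
$$\frac{\nabla\mathcal E(F_l)}{2c_1^2\eta^2}=(c_1^2,\ c_1^2)+O(\rho),\qquad \frac{\nabla\mathcal A(F_l)}{2c_1^2\eta^2}=(c_1^2+\gamma,\ \gamma)+O(\rho).\tag{5}$$

*(ii) Suppose $c_jc_k\ge0$ for all $j,k\le l$ of equal parity. Then Elasticity increases strictly in $|m|$ and $v$, with no restriction on $\rho$. If also $\bar hc_k\ge0$ for even $k\le l$, then Alignment increases strictly in $|m|$ and weakly in $v$. Both hypotheses hold when $l=1$.*

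*Proof.* All three theorems are proved in Appendix B. □

**Note 4.5** (The first term)**.** [ALE] prints the first term of (3) as $\mathbb E_{x,\theta}\|F_0(x)\|^2$. This exceeds the correct term by $N\,\mathbb E_w\mathrm{Var}_x\,\sigma(w^\top x)$. It is a misprint, since Appendix I.1 of that paper works with the term in (3).

**Note 4.6** (Growth in the proportional regime)**.** Suppose that $\|\mu\|$, $\|\Sigma\|$ and the second moments of the training coordinates are bounded. Then $\|\beta\|^2\le\frac1{nN}\sum_j\|x_j\|^2=O_{\mathbb P}(1)$, so $\rho=O_{\mathbb P}(\eta^2/N)\to0$.

By (5), Elasticity then increases in both variables for every activation. Alignment increases in $|m|$ if $\liminf(c_1^2+\gamma)>0$, and in $v$ if $\liminf\gamma>0$. The first condition holds for odd activations, where $c_2=0$. It also holds for every activation when $\operatorname{tr}\Sigma/d\to1$, since then $w^\top x$ tends in law to $z$ and $\bar h\to c_0=0$.

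## 5 SCOPE OF THE THEOREM

### 5.1 COUNTEREXAMPLES TO UNCONDITIONAL GROWTH

[ALE] asserts growth with no hypothesis on signs or scale. The following examples show that both kinds of hypothesis are needed. They use the Gaussian integration by parts formula $c_k=\mathbb E\sigma^{(k)}(z)/k!$.

**Example 5.1** (Alignment can decrease)**.** Take $l\ge2$, $\Sigma=I/2$, $\|\mu\|=1$ and
$$\sigma(t)=\sin t+2(\cos t-e^{-1/2}).$$
Then $c_0=0$, $c_1=e^{-1/2}$, $p''(0)=-2e^{-1/2}$ and $\bar h\to2(e^{-1/4}-e^{-1/2})$. Hence
$$\gamma\to-4e^{-1}(e^{1/4}-1)<-e^{-1}=-c_1^2.$$
In the setting of Note 4.6, both derivatives of Alignment are negative for large $n$. In particular, rotating $\mu$ toward $\beta$ lowers the score.

**Example 5.2** (Elasticity can decrease when $\rho$ is not small)**.** Take $\sigma(t)=e^{1/2}\sin t+e^2\sin2t$. Then $p$ is the degree-$l$ Taylor polynomial of $\sin t+\sin2t$, and $|p(t)|\le2e^{2|t|}$. Put $\phi_l(u)=\mathbb E[p(ug)^2]$ and $r=e^{-u^2/2}$. Dominated convergence gives
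$$\lim_{l\to\infty}\phi_l(u)=1+r-\tfrac12r^4-r^9-\tfrac12r^{16}.$$
This is larger at $r=1/2$ than at $r=1/4$. For large fixed $l$, the polynomial $\phi_l$ therefore decreases somewhere on $(0,\infty)$. Being even, it cannot be convex.

At $v=0$, Elasticity equals $N\phi_l(\varepsilon m)$ and has $v$-derivative $\frac12N\varepsilon^2\phi_l''(\varepsilon m)$. So each partial derivative is negative somewhere, and remains so for small $v>0$.

### 5.2 SCORES OF THE TRAINED NETWORK

[ALE] motivates $F_l$ as an approximation to the trained features. The scores of those features can also be computed directly, one neuron at a time. Define
$$B(w)=\tfrac1nX^\top\operatorname{diag}(\sigma'(Xw)),\qquad b(w)=B(w)y,\qquad f_c=\sigma(XW_0)a_c/\sqrt N.$$
The gradient step of [ALE, equation 2] moves $w_i$ by
$$\delta_i=\eta\alpha_i\,b(w_i)+e_i,\qquad e_i=-\eta\sum_{c=1}^2a_c[i]\,B(w_i)f_c.\tag{6}$$
The trained feature is $F(x)_i=\sigma((w_i+\delta_i)^\top x)$. Put $\bar b=\mathbb Eb(w)$.

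**Condition 5.3.** *In addition to Assumptions 2.1 and 2.2, suppose that $\sigma'''$ is bounded and that*
$$\|X\|=O(\sqrt n),\qquad \|\mu\|+\|\Sigma\|=O(1),\qquad \operatorname{tr}\Sigma/d\to s^2>0,\qquad \mathbb E[w^\top\Sigma b(w)]\to0.$$

The last requirement is automatic for odd $\sigma$, because then $b(-w)=b(w)$. Appendix C verifies the requirements on $X$ for a standard non-centered Sub-Gaussian model.

**Theorem 5.4** (Scores of $F$)**.** *Assume Condition 5.3. Put $M=\bar b^\top\mu$, $S=\mathbb E[b(w)^\top\Sigma b(w)]$ and $\sigma_k=\mathbb E\sigma^{(k)}(sz)$. Then*
$$\mathcal E(F)=2\eta^2\big[(M^2+S)\,\mathbb E[\sigma'(sz)^2]+o(1)\big],$$
$$\mathcal A(F)-\mathcal A(F_0)=2\eta^2\big[\sigma_1^2M^2+\sigma_0\sigma_2(M^2+S)+o(1)\big].$$
*If also $\max_j\big|\|x_j\|^2/d-1\big|\to0$, then*
$$M^2=c_1^2Nm^2+o(1),\qquad S=c_1^2Nv+\operatorname{tr}\big(\Sigma\,\mathrm{Cov}\,b(w)\big)+o(1).\tag{7}$$

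*Proof.* See Appendix C. □

**Note 5.5** (Model versus network)**.** When (7) holds and $s=1$, we have $\sigma_0=0$, and the leading terms of both expressions increase with $|m|$. This confirms the qualitative message of [ALE] for the network itself.

The scores of $F$ and $F_l$ are nevertheless not asymptotically equivalent. Lemma 3.1 gives $\mathcal E(F_l)\sim2c_1^4\eta^2(m^2+v)$, which is too small by a factor of order $N$ when $N(m^2+v)$ is bounded below. Replacing $\beta$ by $\sqrt N\beta$ repairs the order. It does not repair the constant, since $\mathbb E[\sigma'(z)^2]>c_1^2$ for nonlinear $\sigma$. Section 4 covers both normalizations, as $\beta$ is arbitrary there.

## 6 CONCLUSION

Both formulas of [ALE] follow from the moments of one scalar pair $(Y,Y')$. When the correction is small, its two second moments determine the direction of growth. Elasticity then always increases with similarity. Alignment has an additional cross term with the initialized feature, and this term can reverse the effect.

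## REFERENCES

[ALE] *Emergence of Alignment and Local Elasticity in Two-Layer Neural Networks.* Anonymous manuscript.

J. Ba, M. A. Erdogdu, T. Suzuki, Z. Wang, D. Wu, G. Yang. High-dimensional asymptotics of feature learning: How one gradient step improves the representation. NeurIPS, 2022. arXiv:2205.01445.

H. Cui, L. Pesce, Y. Dandi, F. Krzakala, Y. M. Lu, L. Zdeborová, B. Loureiro. Asymptotics of feature learning in two-layer networks after one gradient-step. arXiv:2402.04980, 2024.

A. Damian, J. D. Lee, M. Soltanolkotabi. Neural networks can learn representations with gradient descent. COLT, 2022.

H. He, W. J. Su. The local elasticity of neural networks. arXiv:1910.06943, 2019.

M. Ledoux. *The Concentration of Measure Phenomenon.* AMS, 2001.

B. Moniri, D. Lee, H. Hassani, E. Dobriban. A theory of non-linear feature learning with one gradient step in two-layer neural networks. ICML, 2024. arXiv:2310.07891.

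R. Vershynin. *High-Dimensional Probability.* Cambridge University Press, 2018.

T. Wang, P. Isola. Understanding contrastive representation learning through alignment and uniformity on the hypersphere. ICML, 2020.

H. B. Yoo. *Emergence and Generalization of Neural Representations: From Learning to Unlearning.* Ph.D. dissertation, Seoul National University, 2026. arXiv:2612.08638.

H. B. Yoo, S. Lee, C. Jang, D.-S. Han, J. Kim, S. Lim, B.-T. Zhang. How classifier features transfer to downstream: An asymptotic analysis in a two-layer model. NeurIPS, 2025. arXiv:2611.39441.

E. Young, G. Montúfar, R. Sonthalia. One-step feature learning in two-layer networks: Polynomial features. arXiv:2612.15423, 2026.

## A LIMITATIONS AND FUTURE WORKS

Our statement departs from the printed theorems of [ALE] in two places, both of which are false as printed: the first term of (3), and unconditional growth. Formula (5) does not decide a sign when its leading coefficient vanishes. In that case one must use the next terms of the exact polynomials (2).

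Theorem 5.4 assumes more than [ALE] does. Example C.2 shows that Sub-Gaussianity alone cannot suffice for the trained network.

Our comparison with Yoo et al. (2025) and Yoo (2026) rests on their descriptions of the method. We have not examined their appendix proofs.

## B DETAIL OF ALIGNMENT AND LOCAL ELASTICITY ANALYSIS

*Proof of Lemma 3.1.* Since $\alpha_i\sim\mathcal N(0,2/N)$ is independent of $w_i$, we may represent any one neuron by $(w_i,\alpha_i)=(w,\sqrt{2/N}\,g)$. Then (1) reads
$$F_l(x)_i=\sigma(w^\top x)+p(Y),\qquad F_l(x')_i=\sigma(w^\top x')+p(Y').$$
This gives the formula for $\mathcal E$. Given $(w,g)$, the two displayed variables are independent with common mean $h(w)+q(g)$, where $q(g)=\mathbb E_xp(Y)$. Since $w$ and $g$ are independent,
$$\mathcal A(F_l)=N\,\mathbb E[(h(w)+q(g))^2]=N\,\mathbb E[h(w)^2]+2N\bar h\,\mathbb Eq(g)+N\,\mathbb E[q(g)^2],\tag{8}$$
which is (2). Finally, $\beta^\top x$ has the law of $Z=m+\sqrt v\,z$, so
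$$\mathbb E[Y^jY'^k]=\varepsilon^{j+k}\,\mathbb Eg^{j+k}\,\mathbb EZ^j\,\mathbb EZ^k,\qquad \mathbb EZ^k=\sum_{i\text{ even}}\binom ki(i-1)!!\,m^{k-i}v^{i/2}.\tag{9}$$
The factor $\mathbb Eg^{j+k}$ vanishes unless $j+k$ is even. In that case only even powers of $m$ occur, and the remaining claims can be read off (9). □

*Proof of Theorem 4.2.* We have $h(w_i)=\mathbb E_xF_0(x)_i$ and $q(g)=\sum_k\mathcal T_k\alpha_i^k$. Thus (8) is (3), term by term. The function $h$ involves only $(\mu,\Sigma)$, and the moments of $(Y,Y')$ involve only $(|m|,v)$. □

*Proof of Theorem 4.3.* By (2), $\mathcal E(F_l)=N\sum_{j,k}c_jc_k\,\mathbb EY^{j+k}$. Substitute (9). □

*Proof of Theorem 4.4.* By Lemma 3.1, the terms of (2) of degree one in $(\varepsilon^2m^2,\varepsilon^2v)$ come from
$$\mathbb EY^2=\varepsilon^2(m^2+v),\qquad \mathbb E[YY']=\varepsilon^2m^2.$$
They are $Nc_1^2\,\mathbb EY^2$ for Elasticity and $N\gamma\,\mathbb EY^2+Nc_1^2\,\mathbb E[YY']$ for Alignment. Since $|\bar h|\le\sup|\sigma|$, each of the finitely many higher terms has gradient $O(N\varepsilon^2\rho)$. As $N\varepsilon^2=2c_1^2\eta^2$, this proves (i).

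Under the hypotheses of (ii), all coefficients of the relevant polynomial are nonnegative. The terms containing $c_1^2$ give strictness. □

## C ADDITIONAL RESULTS OF SECTION 5.2

*Proof of Theorem 5.4.*

**Size of the step** The bound on $\|X\|$ gives $\|B(w)\|=O(n^{-1/2})$, so $\|b(w)\|=O(1)$. The map $b$ is Lipschitz with constant $\sup|\sigma''|\,\|X\|^2/n=O(1)$.

Given $W_0$, each entry of $f_c$ is a centered Gaussian of variance $O(1/N)$. Hence $\|f_c\|$ has bounded moments of every fixed order. Hölder's inequality in (6) gives
$$(\mathbb E\|e_i\|^3)^{1/3}=O(\eta/n),\qquad(\mathbb E\|\delta_i\|^3)^{1/3}=O(\eta/\sqrt n).$$

**Taylor expansion** Both $\mathcal E(F)$ and $\mathcal A(F)-\mathcal A(F_0)$ have the form $\sum_i\mathbb E\Psi(w_i,\delta_i)$, where respectively
$$\Psi(w,\delta)=\mathbb E_x\big[(\sigma((w+\delta)^\top x)-\sigma(w^\top x))^2\big]\quad\text{or}\quad\Psi(w,\delta)=h(w+\delta)^2-h(w)^2.$$
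Since $\mathbb E|u^\top x|^3=O(\|u\|^3)$, the first three $\delta$-derivatives of $\Psi$ are uniformly bounded as multilinear forms.

Expand to second order at $\delta=0$. In the linear term only $e_i$ contributes, because $\alpha_i$ is centered and independent of $w_i$. Dropping $e_i$ from the quadratic term costs $O(\eta^2n^{-3/2})$ per neuron. Using $\mathbb E\alpha_i^2=2/N$, we obtain
$$\sum_i\mathbb E\Psi(w_i,\delta_i)=\eta^2\,\mathbb E_w\,\partial_t^2\Psi(w,tb(w))\big|_{t=0}+O(\eta+\eta^3/\sqrt n).$$
The error is $o(\eta^2)$ because $0<\zeta<1/2$. With $U=w^\top x$ and $V=b(w)^\top x$, the two second derivatives are
$$2\,\mathbb E_x[\sigma'(U)^2V^2]\quad\text{and}\quad2\big(\mathbb E_x[\sigma'(U)V]\big)^2+2\,\mathbb E_x[\sigma(U)]\,\mathbb E_x[\sigma''(U)V^2].\tag{10}$$

**Law of $(U,V)$** The Poincaré inequality on the sphere states that an $L$-Lipschitz function of $w$ has variance at most $L^2/(d-1)$ (Ledoux, 2001). Therefore, in probability,
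$$w^\top\mu\to0,\qquad w^\top\Sigma w\to s^2,\qquad b(w)^\top\mu-M\to0,\qquad w^\top\Sigma b(w)\to0.$$
Given $w$, the pair $(U,V)$ is Gaussian. So $V-rU$ is independent of $U$, where $r=w^\top\Sigma b(w)/w^\top\Sigma w=o_{\mathbb P}(1)$. For bounded continuous $f$ and $k\in\{0,1,2\}$, it follows that
$$\mathbb E_x[f(U)V^k]=\mathbb Ef(sz)\;\mathbb E_xV^k+o_{\mathbb P}(1).$$
All terms are uniformly bounded, so we may substitute this in (10) and average over $w$. The two formulas follow from $\mathbb E_w(\mathbb E_xV)^2=M^2+o(1)$ and $\mathbb EV^2=M^2+S+o(1)$.

**Identification of $\bar b$** If $\|x_j\|^2/d\to1$ uniformly, then $\mathbb E\sigma'(w^\top x_j)\to\mathbb E\sigma'(z)=c_1$ uniformly in $j$. With $\|X\|=O(\sqrt n)$, this gives $\|\bar b-c_1\sqrt N\beta\|\to0$. Since $S=\bar b^\top\Sigma\bar b+\operatorname{tr}(\Sigma\,\mathrm{Cov}\,b(w))$, we obtain (7). □

**Remark C.1** (Admissible training data)**.** Let $\Sigma$ be deterministic and $x_j=\nu_{y_j}+\xi_j$, with $\|\nu_{\pm1}\|=O(1)$. Let the entries of the $\xi_j$ be independent, centered, of variance one and uniformly Sub-Gaussian. By Vershynin (2018, Theorems 4.4.5 and 3.1.1), with probability tending to one the noise matrix has norm $O(\sqrt n)$ and all its rows have norm $\sqrt d+O(\sqrt{\log n})$. The same then holds for $X$.

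Rotational symmetry gives $\mathbb E[w\,\sigma'(w^\top x_j)]=(\mathbb E[z\sigma'(z)]+o(1))\,x_j/d$, uniformly in $j$. Hence
$$\mathbb E[w^\top\Sigma b(w)]=\frac{\mathbb E[z\sigma'(z)]}{nd}\sum_jy_j\,x_j^\top\Sigma x_j+o(1).$$
This tends to zero in probability by class balance and Chebyshev's inequality. Thus all hypotheses on $X$ in Theorem 5.4 hold, and its conclusions hold in probability.

**Example C.2** (Sub-Gaussianity is not enough for $F$)**.** Take $\sigma=\sin$ and $\Sigma=I$, with training classes $\mathcal N(\nu,I)$ and $\mathcal N(\nu,4I)$, where $\|\nu\|=1$. Condition 5.3 holds with probability tending to one.

On the two classes, $\mathbb E\cos(w^\top x_j)$ tends uniformly to $e^{-1/2}$ and $e^{-2}$. Hence $\bar b^\top\nu\to\frac12(e^{-1/2}-e^{-2})>0$. In contrast, $\sqrt N\beta$ is an isotropic Gaussian with mean $O(1/n)$ and coordinate variance of order $1/n$, so $\beta^\top\nu/\|\beta\|\to0$.

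Among unit vectors $\mu\perp\beta$, the normalized projection of $\nu$ therefore has $M$ bounded away from zero, while any vector also orthogonal to $\bar b$ has $M=0$. These two unseen classes are rotations of each other with identical $(m,v)$. By Theorem 5.4, their scores $\mathcal E(F)$ differ by $\Theta(\eta^2)$.
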